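# Solid Problems

Claude

*Autonomous unpublished manuscript*

## The Gluing Structure of Pareto Fronts beyond the Simplex

**Abstract.** Hamada's gluing theorem states that the Pareto sets of the subproblems of a simple problem fit together like the faces of a simplex. It assumes that each of these sets is a topological simplex, embedded by its own objectives. We prove a gluing theorem for Pareto fronts without either assumption. It suffices that the lexicographic faces of the front are nonempty, compact, and enclose no cavity. This condition holds exactly when the lexicographic Tchebyshev scalarization has a bounded continuous solution map. For every fan coarsening the braid fan, we then characterize the problems whose faces form the cell complex dual to that fan. The theorem on simple problems follows by choosing one particular fan. Other choices give all generalized permutohedra, standard non-simple benchmarks, and fronts whose face structure belongs to no convex polytope.

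**Keywords:** multi-objective optimization, Pareto front, stratification, braid fan, scalarization

## 1 Introduction

### 1.1 Motivation

Decomposition-based algorithms build a Pareto front out of solutions to easier problems. This works well when the boundary of the front can be found by optimizing fewer objectives.

Hamada [10] established this for *simple* problems. These are the problems $f$ whose $k$-objective subproblems $g$ all satisfy the following conditions.

- **(S1)** The Pareto set $X^*(g)$ is homeomorphic to the simplex $\Delta^{k-1}$.
- **(S2)** The restriction of $g$ to $X^*(g)$ is an embedding.

The main theorem of [10] is that, for such problems,

$$
\partial X^*(g)=\bigsqcup_{h\subsetneq g}\operatorname{Int}X^*(h),\qquad
\partial fX^*(g)=\bigsqcup_{h\subsetneq g}\operatorname{Int}fX^*(h). \tag{1}
$$

Simplicity fails as soon as one objective has two minimizers. It fails throughout the ZDT and DTLZ suites [10], although several of their fronts are visibly glued from faces. We therefore ask what makes gluing work, and which shapes it can produce.

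### 1.2 Related Studies in Other Fields

#### 1.2.1 Contractibility

Peleg [21] proved contractibility of Pareto fronts of closed convex sets. Benoist [1] treated the wider class of simply shaded sets. These results deduce topology from convexity or from order properties. We also need the opposite direction.

#### 1.2.2 Decomposition

Lowe et al. [15] showed that each weak Pareto solution of a convex problem is a Pareto solution of a subproblem. Popovici [22] called this property *Pareto reducibility* and proved it under weaker assumptions.

#### 1.2.3 Stratification

After [10], Kobayashi et al. [13] introduced *simplicial* problems, for which a single homeomorphism from a simplex respects all faces. Strongly convex problems are simplicial under a rank condition [11, 12]. Unconstrained ones are always weakly simplicial, meaning that a face-preserving continuous surjection exists [18]. Gebken et al. [9] covered the boundary of the Pareto critical set of a smooth problem by critical sets of subproblems. These theorems require convexity or differentiability, and we assume neither. Our conclusions are topological and do not include the smoothness statements of [11].

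#### 1.2.4 Fans and Fairness

Coarsenings of the braid fan were studied by Postnikov et al. [23] and Morton et al. [19]. The lexicographic minimax rule is classical; see Ogryczak [20]. Fujishige [8] described lexicographically optimal bases of polymatroids by chains of tight sets. Radunović and Le Boudec [24] showed that a min-max fair point is unique and lexicographically optimal, and that it exists in compact convex sets. Lemmas 3.4 and 3.12 are versions of their uniqueness and optimality facts. Our contribution on this side is a topological criterion for existence and continuity.

### 1.3 Our Approach

We index faces by chains of subproblems. This attaches a cone to each point of the front, defined by the ordering alone. Adding points to vectors in their cones is always injective. This is analogous to Minty's parametrization of a monotone operator [17].

Invariance of domain shows that the addition map is surjective unless some face has a cavity. The gluing structure can then be read off from the resulting homeomorphism.

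### 1.4 Contribution

We call a problem *solid* if its faces are nonempty, compact, and have no cavities.

1. Every solid problem satisfies a gluing formula (Theorem 3.6). No injectivity, manifold structure, or dimension is assumed.
2. For each fan $\Sigma$ coarsening the braid fan, we give two necessary and sufficient conditions for the front to be homeomorphic, face by face, to the dual complex of $\Sigma$ (Theorem 3.11). One condition is topological and the other is order-theoretic. This is the main theorem, and it contains (1).
3. Solidity is equivalent to the existence of a bounded continuous solution map for the lexicographic Tchebyshev scalarization. For compact faces, it is also equivalent to a form of Pareto reducibility (Theorem 3.13).

### 1.5 Contents

Section 2 fixes notation and lists the topological tools. Section 3 proves the results above. Section 4 applies them to benchmarks and other families, and Section 5 concludes.

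## 2 Preliminaries

We minimize a map $f=(f_1,\dots,f_m)\colon X\to\mathbb R^m$ on a nonempty set $X$. Put $M=\{1,\dots,m\}$ and $Y=f(X)$. For $I\subseteq M$, a subscript $I$ denotes restriction to the coordinates in $I$, and $1_I$ is the indicator vector. Inequalities between vectors are coordinatewise.

A set $I\subseteq M$ is *tight* at $y\in Y$ if
$$p\in Y,\ p_I\le y_I\quad\Longrightarrow\quad p_I=y_I .$$
Thus, for $I\neq\emptyset$, we have $x\in X^*(f_I)$ exactly when $I$ is tight at $f(x)$. The family $T(y)$ of tight sets contains $\emptyset$ and is closed under unions. The Pareto front is $P=\{y\in Y: M\in T(y)\}$.

A *chain* is a family $\sigma=\{I_1\subsetneq\dots\subsetneq I_\ell=M\}$ of nonempty sets. Its *blocks* are $B_a=I_a\setminus I_{a-1}$, where $I_0=\emptyset$. Its *face* is
$$F_\sigma=\{y\in P:\sigma\subseteq T(y)\}=f\Big(\bigcap_{I\in\sigma}X^*(f_I)\Big).$$
This is the result of Pareto-optimizing the blocks in order of priority. We write $F_I$ for $F_{\{I,M\}}$. Note that $F_M=P$, and that $\tau\supseteq\sigma$ implies $F_\tau\subseteq F_\sigma$.

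For $c\in\mathbb R^m$, let $\operatorname{ch}(c)$ be the chain of nonempty sublevel sets $\{i:c_i\le t\}$. The cones
$$C_\sigma=\{c:\operatorname{ch}(c)\subseteq\sigma\}$$
form the *braid fan*. The relative interior of $C_\sigma$ is $C_\sigma^\circ=\{c:\operatorname{ch}(c)=\sigma\}$. To $y\in P$ we attach the cone
$$N(y)=\{c:\operatorname{ch}(c)\subseteq T(y)\}=\bigcup_{\sigma:\,y\in F_\sigma}C_\sigma ,$$
which need not be convex.

The span $L_\sigma$ of $C_\sigma$ consists of the vectors constant on each block. Let $\pi_\sigma\colon\mathbb R^m\to V_\sigma=\mathbb R^m/L_\sigma$ be the quotient map, and put $d(\sigma)=\dim V_\sigma=m-\ell$.

For $v=\pi_\sigma c$, let $\sigma*v$ be the chain of all nonempty sets
$$I_{a-1}\cup\{i\in B_a:c_i\le t\},\qquad 1\le a\le\ell,\quad t\in\mathbb R.$$
This is the Tits product of $\sigma$ and $\operatorname{ch}(c)$, and it depends only on $v$. We have $\sigma*v\supseteq\sigma$, with equality exactly when $v=0$. Every chain containing $\sigma$ has this form.

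Manifolds are topological and may have boundary. We use invariance of domain, the Jordan–Brouwer theorem, and the following standard results. Coefficients are in $\mathbb Z/2$.

**(T1) Alexander duality.** If $A$ is closed in a $d$-manifold $W$ without boundary, then $H_i(W,W\setminus A)\cong\check H_c^{d-i}(A)$.

**(T2) Regular complexes** [3]. A finite regular CW complex is homeomorphic to the order complex of its poset of cells. Each closed cell corresponds to the order complex of the cells it contains.

**(T3) Cell-like maps** [14]. Let $p$ be a continuous surjection between compact Euclidean neighborhood retracts whose fibers are closed balls. Then $p^{-1}(O)\to O$ is a homotopy equivalence for every open set $O$ in the target.

An open set $\Omega\subseteq\mathbb R^k$ is *1-LC* at a point $y$ if every neighborhood $W$ of $y$ contains a neighborhood $W'$ of $y$ such that all loops in $W'\cap\Omega$ contract in $W\cap\Omega$.

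**(T4) Flatness.** Let $S\subseteq\mathbb R^k$ be a topological $(k-1)$-sphere. Suppose that $k\le2$, or that both components of $\mathbb R^k\setminus S$ are 1-LC at every point of $S$. Then the closure of the bounded component is a $k$-ball with boundary $S$.

For $k=2$, this is the Schoenflies theorem. For larger $k$, local flatness is due to Bing [2] ($k=3$), Freedman and Quinn [7, §9.3] ($k=4$), and Černavskiĭ and Daverman [5] ($k\ge5$). Brown's theorems [4] then give the ball.

## 3 Solid Problem

Section 3.1 defines two problem classes. Section 3.2 studies the addition map, Section 3.3 proves the gluing theorems, and Section 3.4 turns to scalarization.

### 3.1 Definition

**Definition 3.1 (solid problem).** A problem is *solid* if, for every chain $\sigma$, the face $F_\sigma$ is nonempty and compact, and $V_\sigma\setminus\pi_\sigma F_\sigma$ has no bounded component.

Lemma 3.4 will show that $\pi_\sigma$ embeds a compact face. By (T1), the last condition then says that the single reduced Čech cohomology group of $F_\sigma$ in degree $d(\sigma)-1$ vanishes.

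From now on, $\Sigma$ is a complete polyhedral fan in $\mathbb R^m$ whose cones are unions of braid cones. For each chain $\sigma$, let $N_\sigma\in\Sigma$ be the cone whose relative interior contains $C_\sigma^\circ$.

**Definition 3.2 ($\Sigma$-simple problem).** A problem is *$\Sigma$-simple* if every face $F_\sigma$ is a nonempty compact connected manifold of dimension $k=\operatorname{codim}N_\sigma$, whose boundary is nonempty if $k\ge1$ and connected if $k\ge2$.

This definition concerns each face separately, as an abstract space. It says nothing about how faces meet, and it does not require them to be balls or even simply connected.

Let $\Sigma_0$ be the fan of the cones
$$N_I=\{c: c_i=\min_j c_j\text{ for all }i\in I\},\qquad\emptyset\ne I\subseteq M.$$

**Proposition 3.3.** *A simple problem is $\Sigma_0$-simple, with $F_\sigma=fX^*(f_{I_1})$. A $\Sigma$-simple problem is solid.*

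*Proof.* Let $f$ be simple, let $I\subseteq J$, and let $x\in X^*(f_I)$. If $f_J(x')\le f_J(x)$, then $f_I(x')=f_I(x)$. Hence $x'\in X^*(f_I)$, and $x'=x$ by (S2). Thus $X^*(f_I)\subseteq X^*(f_J)$, and $F_\sigma=fX^*(f_{I_1})$ is homeomorphic to $\Delta^{|I_1|-1}$. In $\Sigma_0$ we have $N_\sigma=N_{I_1}$, whose codimension is $|I_1|-1$.

Now let $f$ be $\Sigma$-simple. By Lemma 3.4 below, $A=\pi_\sigma F_\sigma$ is a $k$-manifold in a space of dimension $d=d(\sigma)\ge k$. If $d\le1$, then $A$ is a point or an interval, and we are done.

Suppose $d\ge2$. If $k<d$, then $\check H^{d-1}(A)=0$, so the complement of $A$ is connected by (T1). If $k=d$, the connected closed hypersurface $\partial A$ has two complementary components. The set $\operatorname{Int}A$ is bounded, and it is open and closed in $V_\sigma\setminus\partial A$. It is therefore the bounded component, and $V_\sigma\setminus A$ is the unbounded one. ∎

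### 3.2 Covering Properties

For each chain $\sigma$, define
$$\Gamma_\sigma=\{(y,v)\in F_\sigma\times V_\sigma: y\in F_{\sigma*v}\},\qquad \Phi_\sigma(y,v)=\pi_\sigma y+v .$$
If $(y,v)\in\Gamma_\sigma$, then $(y,tv)\in\Gamma_\sigma$ for all $t\ge0$. We begin with a fact that needs no hypothesis.

**Lemma 3.4.** *For any problem, $\Phi_\sigma\colon\Gamma_\sigma\to V_\sigma$ is injective. In particular, $\pi_\sigma$ is injective on $F_\sigma$.*

*Proof.* Suppose $\Phi_\sigma(y,v)=\Phi_\sigma(y',v')$. Choose representatives $c,c'$ of $v,v'$ with $y+c=y'+c'$. Assume $y\ne y'$. Let $B_a$ be the first block on which they differ, and put $D=\{i\in B_a:y_i\ne y_i'\}$.

Let $t$ be the least of the numbers $c_i,c_i'$ with $i\in D$. By symmetry, we may assume $t=c_j$ for some $j\in D$. The set
$$I=I_{a-1}\cup\{i\in B_a:c_i\le t\}$$
is tight at $y$. For $i\in I\cap D$ we have $c_i=t<c_i'$, so $y_i'<y_i$. On $I\setminus D$ the two points agree. Since $j\in I\cap D$, this contradicts tightness. ∎

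Surjectivity is exactly what solidity provides.

**Proposition 3.5.** *A problem with compact faces is solid if and only if every $\Phi_\sigma$ is surjective. In that case every $\Phi_\sigma$ is a homeomorphism.*

*Proof.* The set $\Gamma_\sigma$ is the finite union of the closed sets $F_\tau\times\{v:\sigma*v\subseteq\tau\}$, for $\tau\supseteq\sigma$. Since $F_\sigma$ is bounded, $\Phi_\sigma$ is proper. By Lemma 3.4, it is a closed embedding.

Suppose $\Phi_\sigma$ is surjective. Then $F_\sigma\neq\emptyset$. Each point outside $\pi_\sigma F_\sigma$ is $\Phi_\sigma(y,v)$ with $v\ne0$. The unbounded ray $\Phi_\sigma(y,tv)$, $t\ge1$, also avoids $\pi_\sigma F_\sigma$, by injectivity. So the complement has no bounded component.

Conversely, let the problem be solid. We use induction on $d(\sigma)$. The case $d(\sigma)=0$ holds because $F_\sigma\ne\emptyset$. For $d(\sigma)\ge1$, put
$$\Omega=\Phi_\sigma\big(\{(y,v)\in\Gamma_\sigma:v\ne0\}\big).$$

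We first show that $\Omega$ is open. Fix $v_0\ne0$, put $\tau=\sigma*v_0$, and let $q\colon V_\sigma\to V_\tau$ be the quotient map. Strict inequalities within blocks persist near $v_0$. Hence $\sigma*v=\tau*q(v)$ on an open neighborhood $W$ of $v_0$. The part of $\Gamma_\sigma$ over $W$ is therefore
$$\{(y,v):v\in W,\ (y,q(v))\in\Gamma_\tau\}.$$
A linear splitting of $q$ identifies this with an open subset of $\Gamma_\tau\times\ker q$. By induction, that product is homeomorphic to $\mathbb R^{d(\sigma)}$. Invariance of domain shows that $\Omega$ is open.

The image of $\Phi_\sigma$ is closed, and it is the disjoint union of $\Omega$ and $\pi_\sigma F_\sigma$. Thus $\Omega$ is a union of components of $V_\sigma\setminus\pi_\sigma F_\sigma$. Since all faces are nonempty, every $v\ne0$ lies within a fixed distance of $\Omega$. So $\Omega$ meets each unbounded component, including both of them when $d(\sigma)=1$. By solidity there are no other components. ∎

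For a solid problem, let $r_\sigma\colon V_\sigma\to F_\sigma$ be the first coordinate of $\Phi_\sigma^{-1}$. It is continuous, and $r_\sigma\pi_\sigma$ is the identity on $F_\sigma$.

### 3.3 Gluing Properties

Let $F_\sigma^\circ$ be the set of points having an open neighborhood in $F_\sigma$ homeomorphic to $\mathbb R^{d(\sigma)}$. When $F_\sigma$ is a $d(\sigma)$-manifold, this is its interior.

**Theorem 3.6.** *For a solid problem and any chain $\sigma$,*
$$F_\sigma\setminus F_\sigma^\circ=\bigcup_{\tau\supsetneq\sigma}F_\tau=\bigcup_{\tau\supsetneq\sigma}F_\tau^\circ. \tag{2}$$
*In particular, the points at which $P$ is not locally homeomorphic to $\mathbb R^{m-1}$ are exactly the images of Pareto solutions of proper subproblems.*

*Proof.* By invariance of domain, $y\in F_\sigma^\circ$ exactly when $\pi_\sigma y$ is interior to $\pi_\sigma F_\sigma$ in $V_\sigma$. By Proposition 3.5, this means that $(y,0)$ is interior to $F_\sigma\times\{0\}$ in $\Gamma_\sigma$.

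If $y\in F_\tau$ with $\tau=\sigma*v\supsetneq\sigma$, the points $(y,tv)$, $t\downarrow0$, show that $(y,0)$ is not interior. If $y$ lies in no such face, then some neighborhood of $y$ misses all of them. Over that neighborhood, $\Gamma_\sigma$ contains only pairs with $v=0$. This proves the first equality.

For the second, take a maximal $\tau\supsetneq\sigma$ with $y\in F_\tau$ and apply the first equality to $\tau$. ∎

**Example 3.7.** The condition on cavities cannot be dropped. Let $Y$ be $\Delta^2$ with a small open disc removed from its interior. A proper subset $I$ is tight at $y$ exactly when $y_I=0$. Every face is a compact connected manifold, but the inner boundary circle of $P=Y$ comes from no proper subproblem.

The last union in (2) need not be disjoint, and its pieces need not be cells. We now determine when the faces form the cell complex prescribed by a fan $\Sigma$.

Call $\sigma$ *generic for* $K\in\Sigma$ if $N_\sigma=K$ and $\dim C_\sigma=\dim K$. The braid cones in $K$ subdivide $K$. Hence any chain $\sigma$ with $N_\sigma=K$ is contained in a chain generic for $K$.

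Let $N_\sigma=K$ and $c_0\in C_\sigma^\circ$. For any $c$ and all small $\varepsilon>0$, we have $\operatorname{ch}(c_0+\varepsilon c)=\sigma*\pi_\sigma c$. The cones of $\Sigma$ whose relative interiors contain such perturbations are precisely those containing $K$. This gives two facts.

- **(F1)** $\{N_\tau:\tau\supseteq\sigma\}=\{N\in\Sigma:N\supseteq K\}$.
- **(F2)** If $\sigma$ is generic, then $L_\sigma=\operatorname{span}K$. The cones $\pi_\sigma N$, for $N\supseteq K$, form the usual quotient fan in $V_\sigma$, which is complete and pointed. Each $v$ lies in the relative interior of $\pi_\sigma N_{\sigma*v}$. In particular, $\tau\supsetneq\sigma$ implies $N_\tau\supsetneq K$.

Whenever $F_\tau$ depends only on $N=N_\tau$, we denote it by $P_N$. We also put $S_K=\bigcup_{N\supsetneq K}P_N$. For $\sigma$ generic for $K$, the two facts give
$$\bigcup_{\tau\supsetneq\sigma}F_\tau=S_K,\qquad \Gamma_\sigma=\bigcup_{N\supseteq K}P_N\times\pi_\sigma N, \tag{3}$$
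provided the sets $P_N$ involved are defined.

The first step is to show that the dimensions of the faces force the expected coincidences.

**Lemma 3.8.** *For a $\Sigma$-simple problem, $F_\sigma$ depends only on $N_\sigma$, and $\partial P_K=S_K$ for every $K\in\Sigma$.*

*Proof.* We use induction on $k=\operatorname{codim}K$, so $S_K$ is already defined. Theorem 3.6 and the first identity in (3) give $\partial F_\sigma=S_K$ for every $\sigma$ generic for $K$.

Let $\sigma,\sigma'$ be generic for $K$, and suppose their cones share a facet $C_\rho$ with $N_\rho=K$. Then $F_\sigma$ and $F_{\sigma'}$ lie in the connected $k$-manifold $F_\rho$. For $k=0$, they coincide.

For $k\ge1$, their interiors are connected, open in $F_\rho$ by invariance of domain, and closed in $F_\rho\setminus S_K$. The interiors are thus equal or disjoint. If they were disjoint, $F_\sigma\cup F_{\sigma'}$ would be a closed $k$-manifold, glued along the common boundary $S_K$. It would be open and closed in $F_\rho$, hence equal to $F_\rho$. This contradicts $\partial F_\rho\ne\emptyset$. So $F_\sigma=F_{\sigma'}$.

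A segment in general position in the relative interior of $K$ connects any two generic cones through such facets. Hence all generic chains have the same face $P_K$, and $P_K\supseteq S_K$.

Finally, suppose $N_\sigma=K$ and $\sigma$ is not generic. Then $\dim F_\sigma<d(\sigma)$, so $F_\sigma^\circ=\emptyset$. By (2), $F_\sigma=\bigcup_{\tau\supsetneq\sigma}F_\tau$. By downward induction on $|\sigma|$, each term equals $P_K$ or lies in $S_K$. At least one $\tau$ is generic for $K$, so $F_\sigma=P_K$. ∎

The next lemma rules out any further contact between faces.

**Lemma 3.9.** *For a $\Sigma$-simple problem, $N(y)\in\Sigma$ for every $y\in P$.*

*Proof.* The set $N(y)$ is the union of the cones in $\Sigma(y)=\{N:y\in P_N\}$. By (F1), this family is closed under taking faces. We must show that it has only one maximal member.

Suppose otherwise. Among the intersections of two distinct maximal members, choose one, $K$, of largest dimension. At least two maximal members contain $K$. Each contains it properly, and any two of them meet exactly in $K$.

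Let $\sigma$ be generic for $K$, and put $k=\operatorname{codim}K$. We have $y\in S_K=\partial P_K$. Choose an open neighborhood $O$ of $y$ in $P_K$ that is homeomorphic to $[0,\infty)\times\mathbb R^{k-1}$ and misses every $P_N$ not containing $y$. Put
$$W=\{(y',v)\in\Gamma_\sigma:y'\in O\},\qquad A=O\times\{0\}.$$

By Proposition 3.5, $W$ is a $k$-manifold without boundary. It is connected, since each of its points is joined to $A$ by scaling $v$. The set $A$ is closed in $W$, and all its compactly supported cohomology vanishes. By (T1), $W\setminus A$ is connected.

By (3), the projection $(y',v)\mapsto v$ maps $W\setminus A$ onto the union of the sets $\pi_\sigma N\setminus\{0\}$, where $N$ runs over the maximal members of $\Sigma(y)$ containing $K$. These sets are nonempty, pairwise disjoint, and closed in $V_\sigma\setminus\{0\}$. There are at least two of them, a contradiction. ∎

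The last lemma produces balls without any manifold assumption.

**Lemma 3.10.** *Suppose that the problem is solid and that $N(y)\in\Sigma$ for all $y\in P$. Then $F_\sigma$ depends only on $N_\sigma$. Each $P_K$ is a ball of dimension $\operatorname{codim}K$, with boundary $S_K$ and interior $\{y:N(y)=K\}$.*

*Proof.* We have $y\in F_\sigma$ exactly when $C_\sigma^\circ\subseteq N(y)$, that is, when $N_\sigma\subseteq N(y)$. Hence
$$P_K=\{y:K\subseteq N(y)\},\qquad P_K\setminus S_K=\{y:N(y)=K\}.$$

We use induction on $k=\operatorname{codim}K$. Fix $\sigma$ generic for $K$, and write $\pi=\pi_\sigma$ and $r=r_\sigma$. For $k=0$, Lemma 3.4 shows that $P_K$ is a point.

Let $k\ge1$. By induction, the sets $P_N$ with $N\supsetneq K$ make $S_K$ a regular CW complex. By (T2), it is homeomorphic to the order complex of $\{N:N\supsetneq K\}$. This is the barycentric subdivision of the unit sphere cut by the fan in (F2). Thus $S_K$ is a $(k-1)$-sphere.

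By Theorem 3.6, $\pi(P_K\setminus S_K)$ is open in $V_\sigma$. It is also bounded, and closed in $V_\sigma\setminus\pi S_K$. It is nonempty, because otherwise $\pi P_K=\pi S_K$ would have a bounded complementary component. So it is the inside of the sphere $\pi S_K$.

By (T4), it remains to check, for $k\ge3$, that both sides are 1-LC at $\pi y$ for each $y\in S_K$.

*(a) The outside.* Under $\Phi_\sigma$, the outside corresponds to $\{(y',v)\in\Gamma_\sigma:v\ne0\}$. Its subset $E$ given by $|v|=1$ is a compact retract of it, hence a Euclidean neighborhood retract.

The fiber of the projection $p\colon E\to S_K$ over $y'$ is the set of unit vectors in the nonzero pointed cone $\pi N(y')$. This is a closed ball, so (T3) applies.

The point $(y,0)$ has a neighborhood basis in $\Gamma_\sigma$ consisting of sets $\{y'\in O,\ |v|<\varepsilon\}$, where $O\cap S_K$ is an open disc. The outside part of such a set is homeomorphic to $p^{-1}(O\cap S_K)\times(0,\varepsilon)$. By (T3), it is contractible.

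*(b) The inside.* We construct small moves that push points off $S_K$.

For $u\in P$, a set $I$ is tight at $u$ exactly when $-1_I\in N(u)$. The cone $N(u)$ is convex, and $I\cap J$ is a sublevel set of $-1_I-1_J$. Hence $T(u)$ is closed under intersections as well as unions.

For $u\in P_K$ and a block $B_a$ of $\sigma$, put
$$T_a(u)=\{A\subseteq B_a:I_{a-1}\cup A\in T(u)\}.$$
For $j\in B_a$, let $A_j(u)$ be the least member of $T_a(u)$ containing $j$. With $y$ fixed, define the closed set
$$G_j=\{u\in P_K:\text{some }A\in T_a(u)\text{ omits }j\text{ and meets }A_j(y)\}.$$
Since faces are closed, every sufficiently small open neighborhood $O$ of $y$ in $P_K$ satisfies $T(u)\subseteq T(y)$ for all $u\in O$. Fix such an $O$.

*Claim 1. We have $O\cap S_K\subseteq G_1\cup\dots\cup G_m$.*

A point $u\in O\cap S_K$ has a nonempty $A\subsetneq B_a$ in $T_a(u)\subseteq T_a(y)$, for some $a$. If $u$ lies in no $G_j$, then
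$$B_a\setminus A=\bigcup_{j\in B_a\setminus A}A_j(y)\in T_a(y).$$
The cone $\pi N(y)$ then contains both $-\pi1_A\neq0$ and $-\pi1_{B_a\setminus A}=\pi1_A$. This contradicts pointedness.

Now define $h_{j,s}(u)=r(\pi(u-se_j))$ for $s\ge0$. This is continuous in $(u,s)$, and $h_{j,0}$ is the identity of $P_K$.

*Claim 2. If $s>0$ and $w=h_{j,s}(u)$ lies in $O$, then $w\notin G_j$.*

Let $j\in B_a$ and put $c=u-se_j-w$. Then $(w,\pi c)\in\Gamma_\sigma$, so $\{i\in B_b:c_i<0\}\in T_b(w)$ for every $b$.

First, $u$ and $w$ agree on $I_{a-1}$. Indeed, suppose they agree on $I_{b-1}$, where $b<a$. On $B_b$ we have $c=u-w$, and tightness at $w$ excludes negative entries of $c$ there. So $w\le u$ on $I_b$. Tightness of $I_b$ at $u$ gives equality.

Put $A^-=\{i\in B_a:c_i<0\}$. Since $u_i<w_i$ on $A^-\setminus\{j\}$,
$$\text{no nonempty member of }T_a(w)\text{ is contained in }A^-\setminus\{j\}. \tag{4}$$
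If $j\notin A^-$, then (4) gives $A^-=\emptyset$. In that case $w\le u$ on $I_a$ and $w_j<u_j$, contrary to tightness at $u$. Thus $j\in A^-$, and $A_j(w)\subseteq A^-$.

If $A\in T_a(w)$ omits $j$, then (4) shows that $A\cap A_j(w)=\emptyset$. Since $T(w)\subseteq T(y)$, we have $A_j(y)\subseteq A_j(w)$. This proves Claim 2.

Choose an open Euclidean ball $W'$ about $\pi y$ with $r(W')\subseteq O$. Take a loop in $P_K\setminus S_K$ whose projection lies in $W'$. By means of $r$, it bounds a singular disc in $O$.

Apply $h_{1,s_1},\dots,h_{m,s_m}$ to this disc in turn. By compactness, each $s_j>0$ can be chosen so small that, throughout the move:

- the disc stays in $O$;
- the disc stays off $G_1,\dots,G_{j-1}$;
- its boundary loop stays off $S_K$.

By Claim 2, the $j$-th move also takes the disc off $G_j$. By Claim 1, the final disc lies in $O\setminus S_K$. Together with the track of the boundary loop, it contracts the original loop in $O\setminus S_K$. ∎

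Let $D(\Sigma)$ be the order complex of the poset $\Sigma$, and let $D_K$ be the subcomplex spanned by the cones containing $K$. By (F2), $D_K$ is a cone over a sphere, and so a ball of dimension $\operatorname{codim}K$. If $\Sigma$ is the normal fan of a polytope $Q$, then $D(\Sigma)$ is the barycentric subdivision of $Q$, and the $D_K$ are the faces of $Q$.

We can now prove the main theorem.

**Theorem 3.11.** *For any problem and any fan $\Sigma$ coarsening the braid fan, the following are equivalent.*

1. *The problem is $\Sigma$-simple.*
2. *The problem is solid, and $N(y)\in\Sigma$ for every $y\in P$.*
3. *There is a homeomorphism $D(\Sigma)\to P$ carrying $D_{N_\sigma}$ onto $F_\sigma$ for every chain $\sigma$.*

*Under these conditions, every face is a ball, and*
$$\partial P_K=\bigsqcup_{N\supsetneq K}\operatorname{Int}P_N\qquad(K\in\Sigma). \tag{5}$$
*If, in addition, $X$ is a topological space and $f|_{X^*(f)}$ is an embedding, the same conclusions hold for the solution sets $\bigcap_{I\in\sigma}X^*(f_I)$.*

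*Proof.* Proposition 3.3 and Lemma 3.9 show that condition 1 implies condition 2. Under condition 2, Lemma 3.10 gives (5). It also makes $P$ a regular CW complex whose poset of cells is opposite to $\Sigma$, so (T2) gives condition 3. Condition 3 implies condition 1 because each $D_K$ is a ball of the required dimension.

For the last assertion, note that $f^{-1}(F_\sigma)=\bigcap_{I\in\sigma}X^*(f_I)$. ∎

For a simple problem, take $\Sigma=\Sigma_0$. Then $P_{N_I}=fX^*(f_I)$, and $N_J\supsetneq N_I$ means $J\subsetneq I$. Thus the theorem gives both identities in (1).

*Remark.* The passage from condition 1 to condition 3 does not need (T3) or (T4). In that case, the set $\pi P_K$ in Lemma 3.10 is already a compact $k$-manifold in $\mathbb R^k$ bounded by a sphere. The collar and generalized Schoenflies theorems [4] show that it is a ball.

### 3.4 Relation to Scalarization

Let $u^\downarrow$ be the vector of entries of $u$ in nonincreasing order. The *lexicographic Tchebyshev scalarization* with reference point $z\in\mathbb R^m$ is
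$$\mathrm{LT}(z):\qquad\operatorname*{lexmin}_{y\in Y}\ (y-z)^\downarrow .$$
We use two elementary facts. The vector $u^\downarrow$ is lexicographically smaller than $w^\downarrow$ if $u\le w$ and $u\ne w$. The same holds if the entries of $u$ above some threshold form a proper submultiset of the entries of $w$ above that threshold.

**Lemma 3.12.** *If $y\in P$ and $z-y\in N(y)$, then $y$ is the unique solution of $\mathrm{LT}(z)$.*

*Proof.* Put $c=z-y$. Given $p\in Y\setminus\{y\}$, let $t=\min\{c_i:p_i\ne y_i\}$. Since $\{i:c_i\le t\}$ is tight, some $j$ has $c_j=t$ and $p_j>y_j$. All entries of $y-z$ exceeding $-t$ are unchanged in $p-z$. The latter has the further entry $p_j-z_j>-t$. ∎

Put $U=Y+\mathbb R^m_+$, and let $\operatorname{Fr}U$ be its topological frontier. Write $\mathbb R_+^{J}$ for the nonnegative vectors supported on $J$.

**Theorem 3.13.** *For any problem, the following are equivalent.*

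- **(a)** *The problem is solid.*
- **(b)** *Every face is compact and has the Čech cohomology of a point.*
- **(c)** *The faces are compact, and every $z\in\mathbb R^m$ equals $y+c$ for some $y\in P$ and $c\in N(y)$.*
- **(d)** *There is a bounded continuous map $\lambda\colon\mathbb R^m\to Y$ such that $\lambda(z)$ solves $\mathrm{LT}(z)$ for every $z$.*
- **(e)** *The faces are compact, $P\ne\emptyset$, and $\operatorname{Fr}U=\bigcup_{I\ne\emptyset}\big(F_I+\mathbb R_+^{M\setminus I}\big)$.*

*Proof.* (a)⇔(b). Condition (b) implies (a) by Lemma 3.4 and (T1). Under (a), conjugate $(y,v)\mapsto(y,\varepsilon v)$ by $\Phi_\sigma$. This gives homeomorphisms of $V_\sigma$ fixing $\pi_\sigma F_\sigma$. As $\varepsilon\downarrow0$, the images of a large ball form a neighborhood basis of $\pi_\sigma F_\sigma$. Continuity of Čech cohomology gives (b).

(a)⇔(c). The decomposition in (c) is the surjectivity of $\Phi_{\{M\}}$, so (a) implies (c). Conversely, fix $\sigma$, $z$, and $c_0\in C_\sigma^\circ$. Write $z+Rc_0=y+c$ as in (c). Since $P$ is bounded, $\operatorname{ch}(c)\supseteq\sigma$ for large $R$. Then $\sigma*\pi_\sigma c=\operatorname{ch}(c)$, and $\Phi_\sigma(y,\pi_\sigma c)=\pi_\sigma z$. Proposition 3.5 gives (a).

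(a)⇒(d). Take $\lambda=r_{\{M\}}\pi_{\{M\}}$ and apply Lemma 3.12.

(d)⇒(c). Fix $z$, put $y=\lambda(z)$, and let $I\in\operatorname{ch}(z-y)$. Set $z_t=z+t1_{M\setminus I}$. The set $A=\{t\ge0:\lambda(z_t)=y\}$ is closed and contains $0$. We show that it is open in $[0,\infty)$.

Let $t\in A$, let $s$ be close to $t$, and put $p=\lambda(z_s)$. Consider the four vectors
$$y-z_t,\quad y-z_s,\quad p-z_t,\quad p-z_s .$$
By continuity, in each of them all entries on $I$ exceed all entries off $I$. Passing from $z_t$ to $z_s$ only shifts the latter entries by a constant. So the lexicographic comparison of $y$ and $p$ is the same at both reference points.

Each of $y,p$ is optimal at one of these points, so they tie. Thus $p-z_t$ is a permutation of $y-z_t$. There are finitely many permutations, and $p\to y$ as $s\to t$. Hence $p=y$ for $s$ near $t$, and $A=[0,\infty)$.

If a point of $Y$ dominated $y$ on $I$, it would beat $y$ in $\mathrm{LT}(z_t)$ for large $t$. So $I$ is tight, which proves $y\in P$ and $z-y\in N(y)$. Together with Lemma 3.12, this gives
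$$F_\sigma=\{y\in\mathbb R^m:\lambda(y+c_0)=y\}\qquad\text{for any fixed }c_0\in C_\sigma^\circ .$$
This set is closed and bounded.

(c)⇒(e). A point of $F_I+\mathbb R_+^{M\setminus I}$ lies in $U$, and leaves $U$ when any $\varepsilon1_M$ with $\varepsilon>0$ is subtracted. So it lies in $\operatorname{Fr}U$.

Conversely, write $z\in\operatorname{Fr}U$ as $y+c$. Put $t=\min_i c_i$ and $I=\{i:c_i=t\}$. Then $z-t1_M\in F_I+\mathbb R_+^{M\setminus I}$. A line in direction $1_M$ meets $\operatorname{Fr}U$ at most once, so $t=0$.

(e)⇒(c). The set $U$ contains its frontier, and $U\ne\mathbb R^m$ because $P\neq\emptyset$. Each line in direction $1_M$ therefore meets $U$ in a half-line starting on $\operatorname{Fr}U$. Hence $U=P+\mathbb R_+^m$. Since $P$ is compact, $\mathrm{LT}(z)$ has a solution $y\in P$. Put $c=z-y$.

Suppose some sublevel set of $c$ is not tight at $y$. Let $J$ be the smallest one, and put $t=\max_{i\in J}c_i$. Let $I$ be the largest tight subset of $J$, so that $\{i:c_i<t\}\subseteq I\subsetneq J$.

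Define $w_i=y_i$ on $I$ and $w_i=z_i-t$ off $I$. Then $w\ge y$, with equality exactly on $J$. For $\delta>0$, the point $w-\delta1_{M\setminus I}$ is not in $U$. Otherwise some $p\in Y$ would agree with $y$ on $I$ and have $p_i-z_i<-t$ elsewhere, so it would beat $y$.

For $\varepsilon>0$, let $s_\varepsilon\ge0$ be maximal such that
$$w^\varepsilon=w+\varepsilon1_I-s_\varepsilon1_{M\setminus I}\in U.$$
Since $U$ is closed, $s_\varepsilon\to0$ as $\varepsilon\downarrow0$. Each $w^\varepsilon$ lies on $\operatorname{Fr}U$, so it agrees on some nonempty set $J'$ with a point of $F_{J'}$. Here $J'\not\subseteq I$, since otherwise $y$ would dominate that point on $J'$.

Pass to a subsequence along which $J'$ is fixed. Compactness gives $p\in F_{J'}$ with $p_{J'}=w_{J'}\ge y_{J'}$. Tightness forces equality. Thus $J'$ is tight at $y$ and lies in $J$, contradicting the choice of $I$. ∎

For a solid problem, $\lambda$ is consequently unique and retracts $\mathbb R^m$ onto $P$. So $P$ is contractible. By (e), every weak Pareto solution solves a subproblem, and every feasible value is dominated by or equal to a Pareto value.

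## 4 Solidity of Benchmarks

### 4.1 ZDT, DTLZ and WFG Suites

By [10], no ZDT or DTLZ problem is simple, and no WFG problem with $m\ge3$ is simple. We use the descriptions of their fronts collected by Huband et al. [6].

**Theorem 4.1.** *ZDT1, 2, 4, 6, DTLZ1–4 and WFG4–9 are $(-\Sigma_0)$-simple. ZDT3, DTLZ7 and WFG2 are not solid.*

*Proof.* In the first group, $Y$ is compact. Every point of $Y$ therefore lies above a point of $P$, and the faces depend only on $P$.

The four ZDT fronts are arcs, and their other faces are the two endpoints. The DTLZ and WFG fronts in this group have the form
$$\Big\{y\ge0:\sum_i(y_i/a_i)^q=1\Big\},\qquad a_i>0,\quad q\in\{1,2\}.$$
An increasing change of each coordinate preserves tight sets and turns this front into $\Delta^{m-1}$. There a proper subset $I$ is tight exactly when $y_I=0$. So $F_\sigma$ is the simplex on the last block $B_\ell$. Its dimension $|B_\ell|-1$ is the codimension of $N_\sigma$ in $-\Sigma_0$.

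The remaining three fronts are disconnected, which Theorem 3.13 excludes. ∎

### 4.2 Quasiconvex Problems

A function $g$ on a convex set is *explicitly quasiconvex* if $g((1-s)x+sx')\le\max\{g(x),g(x')\}$ for $0<s<1$, with strict inequality when $g(x)\ne g(x')$.

**Theorem 4.2.** *Let $X\subseteq\mathbb R^n$ be convex. Let each $f_i$ be continuous and explicitly quasiconvex, with compact sublevel sets. Then the problem is solid if and only if its faces are closed.*

*Proof.* For fixed $x_0\in X$, every Pareto set lies in the compact set $\bigcup_i\{f_i\le f_i(x_0)\}$. So the faces are bounded. Compactness of sublevel sets also gives a solution $y=f(x)$ of each $\mathrm{LT}(z)$.

We now follow the convex argument of [24]. Suppose $x'$ dominates $x$ on some $I\in\operatorname{ch}(z-y)$. A small step toward $x'$ lowers an objective in $I$ and raises none in $I$. The entries of $f-z$ on $I$ remain larger than the others. This improves on $y$, a contradiction. So the decomposition in Theorem 3.13(c) exists. ∎

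The faces are closed for linear problems on polytopes, where Pareto sets are unions of polytope faces. They are also closed for strictly convex objectives, where Pareto and weak Pareto sets coincide. Hence (2) holds for every unconstrained strongly convex problem, with no smoothness or rank condition.

### 4.3 Generalized Permutohedra

A *generalized permutohedron* is a polytope $Q\subseteq\mathbb R^m$ whose outer normal fan $\Sigma$ coarsens the braid fan [23].

**Theorem 4.3.** *A problem with $Y=Q$ is $\Sigma$-simple.*

*Proof.* Let $c$ be an outer normal at $y\in Q$. Since the normal cone is a union of braid cones, it contains $-1_I$ for all $I\in\operatorname{ch}(c)$. Thus $y$ minimizes $\sum_{i\in I}y_i$, and $I$ is tight. So the normal cone lies in $N(y)$.

Nearest-point projection writes every $z$ as a point of $Q$ plus an outer normal. By Lemma 3.4, $N(y)$ therefore equals the normal cone. The sets $F_\sigma$ are then the corresponding faces of $Q$. ∎

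### 4.4 One Monotone Constraint

Let $\varphi\colon[0,1]^m\to\mathbb R$ be continuous, strictly increasing in each variable, and nonzero at every vertex. Assume $\varphi(0)<0<\varphi(1_M)$. Consider
$$\text{minimize }(y_1,\dots,y_m)\quad\text{subject to }y\in[0,1]^m,\ \varphi(y)\ge0. \tag{6}$$

The family $\mathcal K=\{A:\varphi(1_A)<0\}$ is a simplicial complex. For disjoint $Z_0,Z_1\subseteq M$ with $Z_1\in\mathcal K$ and $M\setminus Z_0\notin\mathcal K$, put
$$N(Z_0,Z_1)=\mathbb R1_M-\mathbb R_+^{Z_0}+\mathbb R_+^{Z_1}.$$
These cones form a complete fan $\Sigma_{\mathcal K}$ coarsening the braid fan. Its face poset is that of the Bier sphere of $\mathcal K$. Up to sign, it is the fan of Jevtić, Timotijević and Živaljević; see [25, Theorem 1].

**Theorem 4.4.** *Problem (6) is $\Sigma_{\mathcal K}$-simple. Every simplicial complex $\mathcal K$ with $\emptyset\in\mathcal K$ and $M\notin\mathcal K$ arises from a multilinear $\varphi$.*

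*Proof.* The front is $P=\{\varphi=0\}$. For $y\in P$, let $Z_0$ and $Z_1$ be the sets of coordinates equal to $0$ and $1$. Monotonicity gives $Z_1\in\mathcal K$ and $M\setminus Z_0\notin\mathcal K$.

A set $I$ is tight if $I\subseteq Z_0$ or $M\setminus I\subseteq Z_1$. In all other cases, we can raise a coordinate outside $I$ and then slightly lower one in $I$, so $I$ is not tight. Hence the faces are compact, and $N(y)=N(Z_0,Z_1)$.

Given $z$, put $y_i(t)=\min\{1,\max\{0,z_i-t\}\}$. By the intermediate value theorem, $\varphi(y(t))=0$ for some $t$. For this $t$, we have $z-y(t)\in N(y(t))$. The problem is solid by Theorem 3.13, and $\Sigma_{\mathcal K}$-simple by Theorem 3.11.

Finally, given $\mathcal K$, assign to $1_A$ the value $|A|-m$ if $A\in\mathcal K$, and $|A|$ otherwise. These values have the required signs and increase strictly along the edges of the cube. Their multilinear interpolation is a suitable $\varphi$. ∎

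For large $m$, some Bier spheres are not boundary complexes of convex polytopes [16, §5.6]. By polarity, the corresponding fronts have a face structure that belongs to no convex polytope. They nevertheless satisfy the gluing formula (5).

## 5 Conclusions

The gluing of a Pareto front from its subproblems needs neither (S1) nor (S2). It holds whenever the lexicographic faces are nonempty, compact, and free of cavities. The same condition characterizes when the lexicographic Tchebyshev scalarization has a bounded continuous solution map. Theorem 3.11 determines exactly when the faces form the cell complex dual to a given coarsening of the braid fan.

Section 4 realizes all normal fans of generalized permutohedra and all Bier fans. We do not know whether every coarsening of the braid fan is realized by some problem.
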